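\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\tilde{\boldsymbol{\beta}}_n}
\newcommand{\bX}{{\bf X}}
\newcommand{\bc}{{\bf c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tv}{d_{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Calibration of the Sandwich Likelihood for Bayesian Quantile Regression
under a Sharp Leverage Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sandwich likelihood correction of the asymmetric Laplace posterior is extended from a fixed
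number of covariates to non-random designs whose maximal leverage $h$ satisfies $h\log^2n\to0$. This
allows $o(n/\log^2n)$ covariates and is sharp for the normal approximation. No other design condition
is needed for symmetric errors at the median, and one further condition is used in general. The
frequentist coverage of credible intervals is determined, and that of simultaneous intervals is
obtained at the cost of further logarithms.
\end{abstract}

\section{Introduction}
In linear quantile regression, the responses $Y_1,\dots,Y_n$ are independent and the $\tau^{th}$
quantile of $Y_i$ equals $\bX_i^T\bb_0$, for known vectors $\bX_i\in\R^p$. Koenker and Bassett (1978)
estimate $\bb_0$ by minimizing $\sum_i\rho_\tau(Y_i-\bX_i^T\bb)$, where $\rho_\tau(u)=u\psi(u)$ and
$\psi(u)=\tau-\ind\{u\le0\}$. Yu and Moyeed (2001) made this into a Bayesian procedure by treating
$Y_i$ as if it had the asymmetric Laplace density (ALD)
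\[
f_{i\bb}(y)=\tau(1-\tau)\exp\{-\rho_\tau(y-\bX_i^T\bb)\}.
\]

The ALD is rarely the true density, and the resulting posterior generally has the wrong spread.
Sriram (2015), building on M\"uller (2013), repairs this with a Gaussian ``sandwich likelihood''
computed from the mean and covariance of the ALD posterior. The main result of that paper (its
Theorem 2) shows that both posteriors are asymptotically normal, the corrected one with the
frequentist covariance. The same covariance adjustment appears in Yang, Wang and He (2016), and in a
general form in Chernozhukov and Hong (2003). All of these results keep $p$ fixed.

For growing $p$, Belloni and Chernozhukov (2009) and Tang and Yang (2022) obtain normal
approximations to non-smooth posteriors from a uniform quadratic expansion of the criterion, which
limits $p$ to a fractional power of $n$. Li and He (2024) treat the ALD posterior with a shrinkage
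prior and a random design. Their result needs $p^2\log^2n=o(n)$ even when the number of non-zero
coefficients is bounded. On the frequentist side, He et al.\ (2023) prove asymptotic normality of
contrasts under $p^{8/3}=o(n)$, after smoothing the loss. Larger dimensions have been reached for
M-estimators with smooth losses (Mammen 1989; Lei, Bickel and El Karoui 2018) and for posterior
marginals in generalized linear models with random design (S\'aenz and Sur 2026). These results do
not cover the sandwich likelihood.

The aim of this paper is to find the fixed designs for which the sandwich likelihood is calibrated.
As in Huber (1973), the answer is expressed through the maximal leverage
\[
h=\max_{i\le n}\bX_i^T\Big(\sum_{j=1}^n\bX_j\bX_j^T\Big)^{-1}\bX_i ,
\]
which is of order $p/n$ for a balanced design. Consider first median regression with locally
symmetric, possibly heteroscedastic errors. We show that if $h\log^2n\to0$, then for an otherwise
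arbitrary design the estimated sandwich matrix is consistent in operator norm, the corrected
posterior has the right normal marginals, and every contrast has a credible interval with
asymptotically exact coverage. The first two conclusions can fail when $h\log^2n$ tends to any
positive constant. With a higher power of the logarithm, the corrected posterior reproduces the
sampling distribution on all polytopes with polynomially many faces.

For general $\tau$ and asymmetric errors, the same holds under one more design condition and up to a
non-random bias, which we bound. The bias is negligible, for example, for every coefficient of a
balanced one-way layout and for every slope in a Gaussian design, whenever $p=o(n/\log^2n)$. For
fixed $p$, the results contain Theorem 2 of Sriram (2015) and need no moment conditions.

Section \ref{method} recalls the method and Section \ref{result} contains the theorems. Section
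\ref{examples} gives examples and shows that the leverage condition is sharp.

\section{The Sandwich Likelihood Method}\label{method}
Fix $\tau\in(0,1)$. The dimension, the design, $\bb_0$, the error distributions and the prior may all
depend on $n$. The $\bX_i$ are non-random, non-zero and span $\R^p$. The error
$Z_i=Y_i-\bX_i^T\bb_0$ has distribution function $F_i$, with $F_i(0)=\tau$, and a density $q_i$ near
zero. Put
\[
S_n=\frac1n\sum_{i=1}^n\bX_i\bX_i^T,\qquad V=\frac1n\sum_{i=1}^nq_i(0)\bX_i\bX_i^T,\qquad
\Sigma=\tau(1-\tau)V^{-1}S_nV^{-1}.
\]
The matrices $V$ and $\Sigma$ are unknown and depend on $n$. Given a prior density $\pi$, possibly
improper, the method of Sriram (2015) is as follows.
\begin{itemize}
\item[] {\bf Step 1.} Form the posterior $\Pi_n(d\bb)\propto\prod_if_{i\bb}(Y_i)\,\pi(\bb)\,d\bb$.
Denote its mean by $\bt$ and its covariance matrix by $\frac1nV_n^{-1}$.
\item[] {\bf Step 2.} With $\Sigma_n=\tau(1-\tau)V_n^{-1}S_nV_n^{-1}$, form the corrected posterior
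\begin{equation}\label{prop}
\Pi_n^{prop}(d\bb)\propto\exp\Big\{-\frac n2(\bb-\bt)^T\Sigma_n^{-1}(\bb-\bt)\Big\}\pi(\bb)\,d\bb .
\end{equation}
\end{itemize}
For a contrast $\bc\ne0$, write $\sigma(\bc)^2=\bc^T\Sigma\bc$ and $\sigma_n(\bc)^2=\bc^T\Sigma_n\bc$.

\begin{remark}
The factor $1/2$ in (\ref{prop}) is absent from the displayed definition in the preprint of Sriram
(2015), but it is used in the proof there.
\end{remark}

\begin{remark}
Our proofs do not expand the log likelihood uniformly in $\bb$. They rest on the observation that,
\emph{given a draw from the posterior}, the errors are still nearly independent with their original
distributions. The curvature of the loss can then be controlled at that one random point by a matrix
martingale inequality, for which the leverage is the only relevant feature of the design. The
observation requires the posterior to be concentrated, and this circle is broken by adding the data
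points one at a time.
\end{remark}

\section{Theoretical Results}\label{result}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\tv$ for total
variation distance. $P$ and $E$ refer to the true distribution of the data. The first assumption
concerns the errors near zero only.
\begin{itemize}
\item[] {\bf Assumption 1.} There are constants $r>0$, $\eta\in(0,1]$ and $C_0\ge1$ such that, for
all $i$, $n$ and $z,z'\in[-4r,4r]$, we have $C_0^{-1}\le q_i(z)\le C_0$ and
$|q_i(z)-q_i(z')|\le C_0|z-z'|^\eta$.
\item[] {\bf Assumption 2.} $h\log^2n\to0$.
\end{itemize}
With many covariates, asymmetry can bias the fitted values (Huber 1973; Mammen 1989). The next
assumption gives three ways to control this. Let
\[
\Lambda=\max_i\sum_{j=1}^n|\bX_i^T(nV)^{-1}\bX_j|,\qquad
\Gamma(k)=\max_{|J|\le k}\Big\|(nS_n)^{-1/2}\sum_{i\in J}\bX_i\bX_i^T\,(nS_n)^{-1/2}\Big\| .
\]
Thus $\Gamma(k)$ is the largest joint leverage of $k$ observations. It is subadditive, and
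$\Gamma(k)\le kh$.
\begin{itemize}
\item[] {\bf Assumption 3.} One of the following holds.
\item[] (a) $\tau=1/2$ and every $q_i$ is even on $[-4r,4r]$.
\item[] (b) $\Lambda h^{\eta/2}\to0$.
\item[] (c) $\Gamma_n:=\Gamma(\lceil ph^\eta\rceil)\to0$, and the $q_i$ exist and obey the upper bound
and the H\"older bound of Assumption 1 on all of $\R$.
\end{itemize}
In cases (a) and (b) we set $\Gamma_n=0$. Case (b) suits local designs and case (c) dense ones. The
last assumption says that the prior varies slowly on the scale of the posterior. Let
$|\bb|_n^2=\sum_i(\bX_i^T\bb)^2$.
\begin{itemize}
\item[] {\bf Assumption 4.} For some $\eps=\eps_n\to0$, we have
$\pi(\bb)\le\pi(\bb')\exp\{\eps+\eps|\bb-\bb'|_n\}$ for all $\bb$ and all $\bb'$ with
$|\bb'-\bb_0|_n\le\sqrt p/\eps$.
\end{itemize}
The flat prior always qualifies. Suppose the eigenvalues of $S_n$ are bounded away from zero. Then
i.i.d.\ Laplace or Student priors qualify with $\eps$ of order $\sqrt{p/n}$, as do i.i.d.\ normal
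priors if the coordinates of $\bb_0$ are bounded. For fixed $p$, so does any bounded density that is
continuous and positive at $\bb_0$, on letting $\eps\to0$ slowly. In the setting of Sriram (2015),
$h=O(1/n)$ and $\Lambda=O(1)$, and Assumptions 1, 2, 3(b) and 4 hold.

\medskip
Assumptions 1 to 4 are in force for the rest of this section. We work in the coordinates
\[
\theta=(nS_n)^{1/2}(\bb-\bb_0),\quad a_i=(nS_n)^{-1/2}\bX_i,\quad t_i=a_i^T\theta,\quad
W=\sum_iq_i(0)a_ia_i^T .
\]
Then $\sum_ia_ia_i^T=I$ and $\delta:=\max_i|a_i|=\sqrt h\ge n^{-1/2}$. The covariance matrices
$V^{-1}/n$ and $\Sigma/n$ become $W^{-1}$ and $\tau(1-\tau)W^{-2}$, and the eigenvalues of $W$ lie in
$[C_0^{-1},C_0]$. Fix a sequence $\gamma\to0$ such that
\begin{equation}\label{gamma}
\gamma/(\delta\log n)\to\infty\quad\text{and}\quad\gamma^3\ge\Gamma_n,\qquad\text{and put}\quad
s=\gamma^{\eta/3}.
\end{equation}
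A sequence is \emph{negligible} if it is $O(n^{-A})$ for every $A$. An example is
$e^{-c\gamma/\delta}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement
has negligible probability. All statements are for large $n$. Positive constants $c,C$ may change from
line to line, and all bounds are uniform in indices, in unit vectors and in the vector $b$ below. We
write $\nu(f)=\int f\,d\nu$. The Poincar\'e constant $C_P(\nu)$ is the least $K$ such that
$\Var_\nu f\le K\nu(|\nabla f|^2)$ for all locally Lipschitz $f$.

The first lemma is deterministic. It shows that the discontinuous score is nearly linear if the kinks
of the loss are evenly spread around a typical point.

\begin{lemma}\label{score}
Let $\nu\propto e^{-U}$ be a probability measure with
$U=\sum_{i\le k}\rho_\tau(Z_i-t_i)+\Psi$, where $k\le n$, $\Psi\in C^2$ and
$0\preceq\nabla^2\Psi\preceq BI$. Let $M$ be symmetric with $\|M\|\le B$. With $\hat a_i=a_i/|a_i|$,
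define
\begin{gather*}
H_x(\theta)=\sum_{i\le k}\frac{\ind\{|Z_i-t_i|\le x|a_i|\}}{2x|a_i|}\,a_ia_i^T,\qquad
D_i(\theta)=\sum_{j\le k}|a_j^T\hat a_i|\,\ind\{|Z_j-t_j|\le2|a_j^T\hat a_i|\},\\
\Omega=\big\{\theta:\ \|H_s+\nabla^2\Psi-M\|\le s,\ \ \max(\|H_s\|,\|H_1\|,D_1,\dots,D_k)\le B\big\}.
\end{gather*}
If $C_P(\nu)\le K$ and $\nu(\Omega^c)\le n^{-10}$, then for some $C=C(B,K)$,
\begin{equation}\label{scoreeq}
\|\Cov_\nu(\nabla U-M\theta)\|\le Cs^2,\qquad\|\Cov(\nu)M-I\|\le Cs .
\end{equation}
\end{lemma}

We apply this to an auxiliary posterior, which involves two modifications. Both are undone in Lemma
\ref{transfer}. First, under Assumption 3(a) or 3(b), each $Z_i$ with $|Z_i|>3r$ is replaced by a
fresh variable on the same side of $[-3r,3r]$, so that the densities become uniformly bounded and
$\eta$-H\"older on $\R$, and even in case (a). This is possible because each tail has mass at least
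$r/C_0$: let the density fall linearly to zero over a length $r/C_0^2$, and put the remaining mass in
a triangle of unit width. The values $\psi(Z_i)$ do not change. The posteriors $\Pi_n$ and
$\Pi_n^{prop}$ always use the original data.

Second, we add a penalty. Let $\varphi$ be the even function with $\varphi(0)=0$ whose second
derivative is $0$ on $[0,r]$, $1$ on $[2r,\infty)$ and linear in between. For a non-random
$b\in\R^p$ put $b_i=a_i^Tb$, and call $b$ \emph{admissible} if $\|\sum_{|b_i|>r}a_ia_i^T\|\le1/2$.
Define
\begin{gather*}
\mu\propto e^{-U},\qquad U(\theta)=\sum_{i=1}^n\{\rho_\tau(Z_i-t_i)+\varphi(t_i-b_i)\},\qquad
m=\mu(\theta),\\
M(\theta)=\sum_{i=1}^n\{q_i(t_i)+\varphi''(t_i-b_i)\}a_ia_i^T .
\end{gather*}
If $|b_i|\le r$, then either $|t_i|\le3r$ or $\varphi''(t_i-b_i)=1$. Hence, for admissible $b$ and
$\kappa=1/(2C_0)$,
\begin{equation}\label{Mbounds}
\kappa I\preceq M(\theta)\preceq CI,\qquad
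\|M(\theta)-M(\theta')\|\le C\max_i|a_i^T(\theta-\theta')|^\eta .
\end{equation}

\begin{lemma}\label{key}
There is a constant $K$ such that, for every admissible $b$, w.o.p.\ $C_P(\mu)\le K$ and
(\ref{scoreeq}) holds with $\nu=\mu$ and $M=M(m)$.
\end{lemma}

The next lemma centers the penalty so that it is inactive on the bulk of $\mu$.

\begin{lemma}\label{centre}
There is an admissible $b$ for which $Em=b$,
\[
|b|^2\le Cph^\eta,\qquad\Big\|\sum_{|b_i|>\gamma}a_ia_i^T\Big\|\le C\gamma,\qquad E|m-b|^2\le Cp,
\]
and w.o.p.\ $\max_i|a_i^T(m-b)|\le\gamma$. Under Assumption 3(a), $b=0$. Under Assumption 3(b),
$\max_i|b_i|\le\delta$ and $|u^Tb|\le C\delta^{1+\eta}\sum_i|a_i^TW^{-1}u|$ for all $u$.
\end{lemma}

From now on $b$ is this vector.

\begin{lemma}\label{linear}
(a) W.o.p., $\|\Cov_\mu(\nabla U-W\theta)\|\le Cs^2$ and $\|\Cov(\mu)-W^{-1}\|\le Cs$.

(b) For each unit vector $u$, the remainder $R(u)=u^T(m-b)-u^TW^{-1}\sum_ia_i\psi(Z_i)$ satisfies
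$ER(u)^2\le Cs^2$, and w.o.p.\ $|R(u)|\le s\log^{3/2}n$.
\end{lemma}

\begin{lemma}\label{transfer}
Let $\tilde m$ and $\tilde C$ be the mean and covariance of $\theta$ under $\Pi_n$. With probability
tending to one, each of
\[
\tv(\Pi_n,\mu),\qquad|\tilde m-m|,\qquad\|\tilde C-W^{-1}\|,\qquad
\tv\big(\Pi_n^{prop},N(\tilde m,\tau(1-\tau)\tilde C^2)\big)
\]
is at most $C(s+\eps)$.
\end{lemma}

The five lemmas are proved in the Appendix. Define the non-random center and the standardized bias
of a contrast by
\[
\bb_n^*=\bb_0+(nS_n)^{-1/2}b,\qquad\cB(\bc)=\sqrt n\,\bc^T(\bb_n^*-\bb_0)/\sigma(\bc).
\]
Below, $d$ is fixed, $\sup_L$ runs over all $d\times p$ matrices of rank $d$, and $L\Pi$ denotes the
law of $L\bb$ under $\Pi$. The first theorem describes the output of Step 1.

\begin{theorem}\label{step1}
Under Assumptions 1 to 4, the following hold.

(a) $\|V^{1/2}V_n^{-1}V^{1/2}-I\|\to0$ and $\|\Sigma^{-1/2}\Sigma_n\Sigma^{-1/2}-I\|\to0$ in
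probability.

(b) $\sup_L\tv\big(L\Pi_n,\,N(L\bt,LV^{-1}L^T/n)\big)\to0$ in probability.

(c) $\sup_{\bc,x}\big|P\{\sqrt n\,\bc^T(\bt-\bb_0)/\sigma(\bc)\le x\}-\Phi(x-\cB(\bc))\big|\to0$.

(d) $n(\bb_n^*-\bb_0)^T\Sigma^{-1}(\bb_n^*-\bb_0)\le Cph^\eta$. Under Assumption 3(a), $\cB\equiv0$.
Under Assumption 3(b), with $w_i=\bX_i^TV^{-1}\bc$,
\[
|\cB(\bc)|\le Ch^{(1+\eta)/2}\sum_i|w_i|\Big/\Big(\sum_iw_i^2\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Part (a) follows from $\|\tilde C-W^{-1}\|\to0$, since $\Sigma_n/n$ becomes $\tau(1-\tau)\tilde C^2$
in the coordinates $\theta$. Part (d) restates Lemma \ref{centre}. Part (c) follows from Lemmas
\ref{linear}(b) and \ref{transfer} and the Berry--Esseen theorem. Indeed, the variables
$u^TW^{-1}a_i\psi(Z_i)$ are independent, centered and bounded by $C\delta$, with total variance
$\tau(1-\tau)|W^{-1}u|^2$.

For (b), by Lemma \ref{transfer} it suffices to consider $T=L(\theta-m)$ under $\mu$, where we may
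normalize $LW^{-1}L^T=I_d$. Let $\xi=\nabla U-W(\theta-m)$, so that $\mu(\xi)=0$. Integration by parts
gives, for $g\in C_c^\infty(\R^d)$,
\[
\mu\big(\nabla g(T)\big)=\mu\big(g(T)LW^{-1}\nabla U\big)=\mu\big(g(T)(T+LW^{-1}\xi)\big).
\]
So the score of $T$ is $-T-\mu(LW^{-1}\xi\mid T)$. By Lemma \ref{linear}(a), the Fisher information of
$T$ relative to $N(0,I_d)$ is at most $Cds^2$, for all $L$ at once. Relative entropy is at most half
of this (Gross 1975), and Pinsker's inequality completes the proof.
\end{proof}

The next theorem concerns Step 2 and is the main result. For fixed $p$ and $L=I$, Theorems
\ref{step1}(b) and \ref{step2}(a) give the two parts of Theorem 2 of Sriram (2015).

\begin{theorem}\label{step2}
Under Assumptions 1 to 4, the following hold.

(a) In probability,
\[
\tv\big(\Pi_n^{prop},N(\bt,\Sigma_n/n)\big)\to0\quad\text{and}\quad
\sup_L\tv\big(L\Pi_n^{prop},\,N(L\bt,L\Sigma L^T/n)\big)\to0 .
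\]

(b) Let $I_n(\bc)$ be the equal-tailed $100(1-\alpha)\%$ credible interval for $\bc^T\bb$ under
$\Pi_n^{prop}$, and let $z=\Phi^{-1}(1-\alpha/2)$. Uniformly in $\bc$,
\[
P\{\bc^T\bb_0\in I_n(\bc)\}=\Phi(z-\cB(\bc))-\Phi(-z-\cB(\bc))+o(1).
\]
In particular, under Assumption 3(a) the coverage tends to $1-\alpha$ uniformly over all contrasts.

(c) If the correlation matrix of $\bc_1,\dots,\bc_p$ under $\Sigma$ has largest eigenvalue
$o(h^{-\eta})$, then
\[
\frac1p\sum_{j=1}^p\big|P\{\bc_j^T\bb_0\in I_n(\bc_j)\}-(1-\alpha)\big|\to0 .
\]
\end{theorem}

\begin{proof}
The first limit in (a) is part of Lemma \ref{transfer}. The second follows from it and Theorem
\ref{step1}(a), which shows that the eigenvalues of $(L\Sigma L^T)^{-1}L\Sigma_nL^T$ tend to one
uniformly in $L$. With $d=1$, the end points of $I_n(\bc)$ are therefore
$\bc^T\bt\pm\{z+o_P(1)\}\sigma(\bc)/\sqrt n$, uniformly in $\bc$. Theorem \ref{step1}(c) now gives (b).
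The leading term in (b) is smooth and even in $\cB(\bc)$, so it is within $C\cB(\bc)^2$ of
$1-\alpha$. By Theorem \ref{step1}(d), $\sum_j\cB(\bc_j)^2$ is at most $Cph^\eta$ times the largest
eigenvalue. This proves (c).
\end{proof}

With more logarithms, the calibration extends to joint credible sets that involve all $p$
coordinates.

\begin{theorem}\label{simult}
In addition to Assumptions 1 to 4, suppose that $(h+\Gamma_n)(\log n)^{18/\eta}\to0$ and
$\eps\log^2n\to0$. Let $J\le n^k$ for a fixed $k$.

(a) Uniformly over all intersections $A$ of $J$ closed half-spaces of $\R^p$,
\[
\Pi_n^{prop}(\bb-\bt\in A)-P(\bt-\bb_n^*\in A)\to0\quad\text{in probability}.
\]

(b) Let the intervals $\bc_j^T\bt\pm x_n\sigma_n(\bc_j)/\sqrt n$, $j\le J$, have joint probability
$1-\alpha$ under $\Pi_n^{prop}$. If $\max_j|\cB(\bc_j)|\sqrt{\log n}\to0$, then the probability that
they cover all the $\bc_j^T\bb_0$ tends to $1-\alpha$.
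\end{theorem}

\begin{proof}
We use three facts about a centered Gaussian vector $G\in\R^J$ with unit variances, each uniform in
$y\in\R^J$.
\begin{itemize}
\item[(i)] $P(G\le y)$ changes by at most $Cx\sqrt{\log n}$ if each $y_j$ is moved by at most $x$.
\item[(ii)] It changes by at most $C(\delta^2\log^7n)^{1/6}$ if $G$ is replaced by a sum, with the same
covariance, of $n$ independent centered vectors whose entries are bounded by $C\delta$.
\item[(iii)] It changes by at most $C(x\log^2n)^{1/2}$ if the covariance matrix of $G$ is changed by at
most $x$ in each entry.
\end{itemize}
Facts (i) and (ii) follow from Lemma A.1 and Proposition 2.1 of Chernozhukov, Chetverikov and Kato
(2017). Fact (iii) is the Gaussian comparison inequality of Chernozhukov et al.\ (2022).

The hypothesis allows $\gamma=o((\log n)^{-6/\eta})$ in (\ref{gamma}), so that
$(s+\eps)\log^2n\to0$. In the coordinates $\theta$, write $A=\{x:u_j^Tx\le y_j,\ j\le J\}$ with
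$\tau(1-\tau)|W^{-1}u_j|^2=1$, and let $G$ have covariances $\tau(1-\tau)u_j^TW^{-2}u_l$. By Lemma
\ref{transfer} and (iii), the posterior probability in (a) is $P(G\le y)+o_P(1)$, uniformly in $A$. By
Lemma \ref{linear}(b), a union bound and Lemma \ref{transfer},
\[
\max_j\Big|u_j^T(\tilde m-b)-u_j^TW^{-1}\sum_ia_i\psi(Z_i)\Big|\le C(s\log^{3/2}n+\eps)
=o(1/\sqrt{\log n})
\]
with probability tending to one, uniformly in $A$. By (i) and (ii), the sampling probability is
$P(G\le y)+o(1)$ too. This proves (a).

For (b), let $u_j$ correspond to $\bc_j$. The variable $\max_j|G_j|$ is $O_P(\sqrt{\log n})$ and has a
continuous distribution function $F_G$. By (a), $F_G$ uniformly approximates both the posterior
distribution function of $\max_j\sqrt n|\bc_j^T(\bb-\bt)|/\sigma(\bc_j)$ and the sampling distribution
function of $\max_j\sqrt n|\bc_j^T(\bt-\bb_n^*)|/\sigma(\bc_j)$. Replacing $\sigma$ by $\sigma_n$ and
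$\bb_n^*$ by $\bb_0$ changes these maxima by $o_P(1/\sqrt{\log n})$, so by (i) both approximations
persist. The first gives $F_G(x_n)\to1-\alpha$ in probability, and the second then gives the coverage.
\end{proof}

\begin{remark}
The exponent $18/\eta$ has not been optimized. Without symmetry we do not claim that $\cB(\bc)\to0$
for every contrast in the whole range of Assumption 2. Nor do we claim coverage for $p$-dimensional
credible ellipsoids.
\end{remark}

\section{Examples}\label{examples}
In both models below, $\tau$ is arbitrary, the errors satisfy Assumption 1 and the prior is flat.
\begin{itemize}
\item[] {\bf Model 1} (Gaussian design). Let $\bX_i$ consist of an intercept and $p-1$ standard normal
covariates, all independent of each other and of the errors. Let the error densities be uniformly
bounded and $\eta$-H\"older on $\R$. The usual bounds on singular values of Gaussian matrices, with a
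union bound over sets of rows, show that with probability tending to one $S_n$ is well conditioned,
$h\le C(p+\log n)/n$ and $\Gamma(p)\le C(p/n)\log(en/p)$. So Assumptions 2 and 3(c) hold when
$p=o(n/\log^2n)$.

An independent uniform rotation of the covariates preserves the law of the design, and
$\bb_n^*-\bb_0$ can be rotated with it. Its slope part may thus be taken to have a uniform direction,
and it has length $O(\sqrt{ph^\eta/n})$. Hence $\cB(\bc)=O_P(h^{\eta/2})$ for any given slope
contrast, and the maximum over $n^k$ such contrasts is $O_P(\sqrt{h^\eta\log n})$. Every slope
contrast has asymptotically exact coverage. If $p(\log n)^{1+18/\eta}=o(n)$, so do the simultaneous
intervals for all slopes.

\item[] {\bf Model 2} (One-way layout). Let $\bX_i$ indicate one of $p$ groups of size $N=n/p$. Then
$h=1/N$ and $\Lambda\le C_0$, and Theorem \ref{step1}(d) gives $|\cB(\bc)|\le CN^{-\eta/2}$ for each
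coefficient. Theorems \ref{step1} and \ref{step2} apply, with asymptotically exact coverage for every
coefficient, as soon as $N/\log^2n\to\infty$.
\end{itemize}

The last theorem shows that Assumption 2 cannot be relaxed to $h\log^2n\le c$, however small $c$ is.

\begin{theorem}\label{sharp}
In Model 2, let $\tau=1/2$ and let the errors be uniform on $[-1/2,1/2]$, so that Assumptions 1, 3(a)
and 4 hold. Suppose that $N\to\infty$ and $N\le A\log^2n$ for a constant $A$. Then for some $c>0$,
\[
P\Big\{\min_{j\le p}(\Sigma_n)_{jj}/\Sigma_{jj}\le1-c\Big\}\to1 .
\]
Hence Theorem \ref{step1}(a) and the second limit in Theorem \ref{step2}(a) fail.
\end{theorem}

\begin{proof}
Here $W=I$, and the posterior is a product over the groups. The ratio for group $j$ is $v_j^2$, where
the posterior variances $v_j$ of the coordinates $\theta_j$ are i.i.d. For one group, the negative log
posterior is, up to a constant,
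\[
-\theta T_N+G_N(\theta),\qquad T_N=\frac1{\sqrt N}\sum_{i\le N}\psi(Z_i),\qquad
G_N(\theta)=\sum_{i\le N}\int_0^{\theta/\sqrt N}(\ind\{Z_i\le x\}-\ind\{Z_i\le0\})\,dx .
\]
Fix $a\in(0,1)$ with $6a^2\sqrt A\le1$. Under $P'$, let the errors of this group have density $1+a$ on
$|z|\le N^{-1/2}$, and constant density on the rest of $[-1/2,1/2]$. Then $G_N(\theta)$ has variance
$O(N^{-1/2})$, and its mean tends to $G(\theta)$, where $G(0)=G'(0)=0$ and
$G''=1+a\ind\{|\theta|\le1\}$. By convexity, $G_N\to G$ in probability uniformly on compact sets
(Pollard 1991), and the posterior has uniformly exponential tails. So $v_1-v(T_N)\to0$ in
$P'$-probability, where $v(t)$ is the variance of the density proportional to $e^{t\theta-G(\theta)}$.

By the inequality of Brascamp and Lieb (1976), $v(t)$ is at most the mean of $1/G''$ under that
density. Hence $v(t)\le1-2c$ for $|t|\le1$ and some $c>0$. As $P'(|T_N|\le1)\ge3/4$, we get
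$P'(v_1\le1-c)\ge1/2$ for large $N$. The $\chi^2$ divergence of $P'$ from $P$ is at most
$3a^2/\sqrt N$ for one observation. By the Cauchy--Schwarz inequality,
\[
P(v_1\le1-c)\ge\tfrac14e^{-3a^2\sqrt N}\ge\tfrac14n^{-1/2}.
\]
There are $p\ge n/(A\log^2n)$ independent groups, and the result follows.
\end{proof}

\section*{Appendix}
The following published results are used.
\begin{itemize}
\item[(F1)] If $U-\lambda|\theta|^2/2$ is convex and $\nu\propto e^{-U}$, then $C_P(\nu)\le1/\lambda$
(Brascamp and Lieb 1976).
\item[(F2)] There is a universal $C_M\ge1$ such that every log-concave $\nu$ satisfies
$C_P(\nu)\le C_M\sup_f\Var_\nu f<\infty$, the supremum being over $1$-Lipschitz $f$ (Milman 2009).
\item[(F3)] If $C_P(\nu)\le K$ and $f$ is $1$-Lipschitz, then $\nu(e^{(f-\nu f)/\sqrt K})\le3$ (Bobkov
and Ledoux 1997).
\item[(F4)] If $\nu$ is log-concave, $\cK$ is a symmetric convex body and $x\ge1$, then
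$\nu((x\cK)^c)\le\nu(\cK^c)^{(x+1)/2}$ (Lov\'asz and Simonovits 1993; Gu\'edon 1999).
\item[(F5)] Let $H=\sum_iA_i$ be an adapted sum of $p\times p$ matrices with $0\preceq A_i\preceq RI$,
and let $\bar H=\sum_iE(A_i\mid\mathcal F_{i-1})$ be its compensator. Then
\[
P(\|H-\bar H\|\ge x,\ \|\bar H\|\le v)\le2p\exp\{-x^2/(2Rv+2Rx/3)\}.
\]
This is the matrix Freedman inequality (Tropp 2011), as the predictable variation is at most $R\bar H$.
\item[(F6)] Let $Z'$ be an independent copy of $Z=(Z_1,\dots,Z_n)$, and let $F^i$ be $F(Z)$ with $Z_i$
replaced by $Z_i'$. Then $\Var F\le\sum_iE(F-F^i)_+^2=\frac12\sum_iE(F-F^i)^2$. This is the
Efron--Stein inequality (Boucheron, Lugosi and Massart 2013, Chapter 3).
\end{itemize}

We record two consequences. First, let $C_P(\nu)\le K$ and $c_0=1/(2\sqrt K)$. Call $\nu'$ a
\emph{small tilt} of $\nu$ if $\log(d\nu'/d\nu)$ is $c_0$-Lipschitz. By (F3) and the inequalities of
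Jensen and Cauchy--Schwarz, every $1$-Lipschitz $f$ then satisfies
\begin{equation}\label{tilt}
\nu'(e^{c_0|f-\nu f|})\le6,\qquad\text{and hence}\qquad\nu'(e^{c_0|f-\nu'f|})\le36 .
\end{equation}

Second, suppose $|F|\le n^C$, $\sigma\ge1/n$ and $\ell/\log n\to\infty$. If
$\sum_i(F-F^i)^2\le\sigma^2$ w.o.p., then
\begin{equation}\label{conc}
\Var F\le\sigma^2,\qquad\text{and w.o.p.}\quad|F-EF|\le\sigma\ell .
\end{equation}
The variance bound is immediate from (F6). For the tail bound we truncate the usual exponential
argument. Fix $A>0$, let $F_0$ be a median of $F$, and put
$X=\min(e^{(F-F_0)/(4\sigma)},n^{A/2})$. Then $(X-X^i)_+\le X|F-F^i|/(4\sigma)$, so (F6) gives
$\Var X\le EX^2/16+o(1)$. Since $P(X\le1)\ge1/2$, we have $EX\le1+\sqrt{2\Var X}$, and so
$EX^2\le2+5\Var X$. Thus $EX^2\le3$ and $P(F-F_0\ge2\sigma A\log n)\le3n^{-A}$. The same applies to
$-F$, and $|EF-F_0|\le\sigma$. This proves (\ref{conc}).

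\begin{proof}[{\bf\underline{Proof of Lemma \ref{score}}}]
Fix a unit vector $v$. Let $x_i=(t_i-Z_i)/|a_i|$ and $\omega_i=\ind\{|x_i|\le s\}/(2s|a_i|)$. Write
$\ind\{x\ge0\}$ as the linear ramp from $0$ to $1$ on $[-s,s]$ plus a remainder $\chi(x)$, so that
$|\chi(x_i)|\le s|a_i|\omega_i$. Since $\nabla U=\sum_{i\le k}a_i(\ind\{x_i\ge0\}-\tau)+\nabla\Psi$,
\[
v^T(\nabla U-M\theta)=\xi_1+\xi_2,\qquad\xi_2=\sum_{i\le k}(a_i^Tv)\chi(x_i),
\]
where $\xi_1$ is Lipschitz with gradient $(H_s+\nabla^2\Psi-M)v$. The norms $\|H_s\|$ and $\|H_1\|$
never exceed $n^2$. So the Poincar\'e inequality gives $\Var_\nu\xi_1\le Cs^2$.

We bound $\xi_2$ by duality, a method used for log-concave measures by Cordero-Erausquelin, Fradelizi
and Maurey (2004). For $f\in C_c^\infty$ let $\cL f=\Delta f-\nabla U^T\nabla f$. With $\|\cdot\|_F$
the Frobenius norm,
\begin{equation}\label{bochner}
\nu(\|\nabla^2f\|_F^2)\le\nu((\cL f)^2),\qquad\nu(|\nabla f|^2)\le K\nu((\cL f)^2).
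\end{equation}
The first bound is Bochner's formula for smooth convex $U$, and extends by mollifying $U$. The second
follows from $\nu(|\nabla f|^2)=-\nu((f-\nu f)\cL f)$.

The functions $\cL f$ are dense among the centered functions of $L^2(\nu)$. To see this, let
$g\in L^2(\nu)$ be orthogonal to all of them. Then $\Delta(ge^{-U})=-\mathrm{div}(ge^{-U}\nabla U)$
lies in $H^{-1}_{loc}$. So $g\in H^1_{loc}$, and $\nu(\nabla g^T\nabla f)=0$ for all compactly
supported $f\in H^1$. Taking $f=\phi^2g$ with a cut-off $\phi$ gives
$\nu(\phi^2|\nabla g|^2)\le4\nu(g^2|\nabla\phi|^2)$. Letting $\phi\uparrow1$ shows that $g$ is constant.

Now $e^{-U}\cL f=\mathrm{div}(e^{-U}\nabla f)$, and derivatives orthogonal to $\hat a_i$ integrate to
zero against a function of $x_i$. With $g_i=\hat a_i^T\nabla U$, it follows that
\[
\nu\big(\chi(x_i)\cL f\big)
=\nu\big(\chi(x_i)\{\hat a_i^T\nabla^2f\,\hat a_i-g_i\,\hat a_i^T\nabla f\}\big).
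\]
Put $Y=\sum_{i\le k}\omega_ig_i^2(a_i^Tv)^2$. By the Cauchy--Schwarz inequality with weights
$\omega_i$,
\begin{align*}
|\nu(\xi_2\cL f)|&\le s\,\nu\Big(\sum_{i\le k}\omega_i|a_i^Tv|
\big\{|\nabla^2f\,a_i|+|g_i||a_i^T\nabla f|\big\}\Big)\\
&\le s\,\nu\big(\|H_s\|\,\|\nabla^2f\|_F+(Y\|H_s\|)^{1/2}|\nabla f|\big).
\end{align*}
We have $\nu(\|H_s\|^2)\le C$. By (\ref{bochner}) and density, $\Var_\nu\xi_2\le Cs^2$ will follow from
$\nu(Y\|H_s\|)\le C$.

We have $\nu(\nabla U)=0$ and $|\nabla U(\theta)-\nabla U(\theta')|\le\sqrt n+B|\theta-\theta'|$.
Applying (F3) to the coordinates of $\theta$ gives $\nu(|\nabla U|^4)\le Cn^2$. So $\Omega^c$
contributes at most $n^4\nu(\ind_{\Omega^c}|\nabla U|^2)\le C$ to $\nu(Y\|H_s\|)$.

Next, take a line parallel to $\hat a_i$ that contains a point of $\Omega$ with $|x_i|\le s$, and
parametrize it by $x=x_i$. Every kink of $U$ on the segment $|x|\le1$ is counted in $D_i$ at that
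point. So the slope of $U$ varies by at most $3B$ on the segment. Moving downhill from any $x$ with
$|x|\le s\le1/2$, we find
\[
\int_{-1}^1e^{-U}\ge e^{-U(x)-3B/2}\int_0^{1/2}e^{|g_i(x)|y}\,dy\ge c\,g_i(x)^2e^{-U(x)} .
\]
Averaging over $x\in[-s,s]$ and integrating over such lines gives
$\nu(\ind_\Omega\,\omega_ig_i^2)\le C\nu(|x_i|\le1)/|a_i|$. Hence $\Omega$ contributes at most
$C\nu(v^TH_1v)\le C$. This proves the first bound in (\ref{scoreeq}).

Finally, $\Cov_\nu(\theta,\nabla U)=I$ by integration by parts. So
$I-\Cov(\nu)M=\Cov_\nu(\theta,\nabla U-M\theta)$, and the second bound follows from
$\|\Cov(\nu)\|\le K$.
\end{proof}

\begin{proof}[{\bf\underline{Proof of Lemma \ref{key}}}]
Put $\lambda=\kappa/(8C_M)$, $K=(2C_M+1)/\lambda$ and $B=5\bar q+3$, where $\bar q$ is a constant
bounding all the $q_i$.

\emph{A criterion for the Poincar\'e inequality.} We use Gaussian localization in the spirit of Eldan
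(2013) and Klartag (2023). Let $\nu$ be log-concave, $\theta\sim\nu$, and
$\Theta=\theta+\lambda^{-1/2}G$ with $G$ an independent standard normal vector. Given $\Theta=y$, the
law of $\theta$ is $\nu_y\propto e^{-\lambda|\theta-y|^2/2}\nu$. We claim that
\begin{equation}\label{crit}
\lambda E\|\Cov(\nu_\Theta)\|\le1/(2C_M)\quad\text{implies}\quad C_P(\nu)\le K .
\end{equation}
For $1$-Lipschitz $f$, (F1) gives $\Var_{\nu_y}f\le1/\lambda$. The gradient of $y\mapsto\nu_y(f)$ is
$\lambda\Cov_{\nu_y}(\theta,f)$, whose squared length is therefore at most $\lambda\|\Cov(\nu_y)\|$. As
a convolution, the law of $\Theta$ has Poincar\'e constant at most $C_P(\nu)+1/\lambda$. Conditioning
on $\Theta$, we obtain
\[
\Var_\nu f\le1/\lambda+\{C_P(\nu)+1/\lambda\}/(2C_M).
\]
Now (F2) yields (\ref{crit}).

\emph{Adding one observation at a time.} For $0\le k\le n$, let $\mu_k$ be defined like $\mu$, but with
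$\rho_\tau(Z_i-t_i)$ replaced by $\int_0^{t_i}(F_i-\tau)$ for $i>k$. Its potential has the form in
Lemma \ref{score}, with
\[
\nabla^2\Psi(\theta)=M(\theta)-\sum_{i\le k}q_i(t_i)a_ia_i^T .
\]
Let $m_k$ be its mean, let $\Omega_k$ be the set $\Omega$ for $M=M(m_k)$, and let
$\cG_k=\{Z:C_P(\mu_k)\le K\}$. We show below that there is a negligible sequence $\zeta$, independent
of $k$, such that
\begin{equation}\label{claim}
P(\cG_{k-1})\ge1/2\quad\text{implies}\quad E\big[\ind_{\cG_{k-1}}\mu_k(\Omega_k^c)\big]\le\zeta .
\end{equation}

Suppose that $\nu=\mu_k$ satisfies $\nu(\Omega_k^c)\le n^{-11}$. Then
$\nu_\Theta(\Omega_k^c)\le n^{-10}$ except with probability $1/n$ over $\Theta$. Adding $\lambda I$ to
both $\nabla^2\Psi$ and $M$ leaves $\Omega_k$ unchanged, and $C_P(\nu_y)\le1/\lambda$. So Lemma
\ref{score} gives $\|\Cov(\nu_\Theta)\|\le2/\kappa$ outside the exceptional event, while
$\|\Cov(\nu_\Theta)\|\le1/\lambda$ always. Since $2\lambda/\kappa+1/n\le1/(2C_M)$, (\ref{crit}) shows
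that $\cG_k$ occurs.

By Markov's inequality, (\ref{claim}) thus gives $P(\cG_{k-1}\setminus\cG_k)\le n^{11}\zeta$. Also
$P(\cG_0)=1$, by (\ref{Mbounds}) and (F1). By induction, $P(\cG_k^c)\le kn^{11}\zeta\le1/2$ for all
$k$. Hence w.o.p.\ $C_P(\mu)\le K$ and $\mu(\Omega_n^c)\le n^{-11}$, and Lemma \ref{score} applies to
$\mu=\mu_n$. It remains to prove (\ref{claim}).

\emph{The errors given a posterior draw.} Let $d(z)$ be the least number of coordinates of $z$ that
must be changed to reach $\cG_{k-1}$. It is measurable because $\cG_{k-1}$ is closed. Define a joint
law of $(Z,\theta)$ by
\[
Q(dz,d\theta)\propto e^{-\gamma d(z)}P(dz)\,\mu_k(d\theta\mid z).
\]
The normalizing constant lies in $[1/2,1]$. So the expectation in (\ref{claim}) is at most
$Q(\theta\notin\Omega_k)$, and $d(Z)\le c_0/\delta-2$ w.o.p.\ under $Q$.

For $i\le k$, let $\mu_k^{(i)}$ be $\mu_k$ with the term $\rho_\tau(Z_i-t_i)$ deleted. Deleting a term,
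changing one $Z_j$, or passing from $k-1$ to $k$ each alters the potential by a $\delta$-Lipschitz
function. When $d(Z)\le c_0/\delta-2$, the measures $\mu_k$ and $\mu_k^{(i)}$ are therefore small tilts
of a single measure with Poincar\'e constant at most $K$. Let $m^\circ$ be its mean. By (\ref{tilt}),
for every $j\le n$,
\begin{gather*}
\mu_k\big(|a_j^T(\theta-m^\circ)|>\gamma/2\big)\le6e^{-c_0\gamma/(2\delta)},\qquad
|a_j^T(m_k-m^\circ)|\le C\delta,\\
\mu_k^{(i)}\big(e^{|a_j^T(\theta-m^\circ)|}\big)\le6^{\delta/c_0}.
\end{gather*}
As $\delta=o(\gamma)$, it follows that w.o.p.\ under $Q$ we have
$\max_j|a_j^T(\theta-m_k)|\le\gamma$, and all the events
\[
E_i=\Big\{\int e^{|a_i^T(\theta-\theta')|}\,\mu_k^{(i)}(d\theta')\le e^\gamma\Big\},\qquad i\le k,
\]
occur. Note that $E_i$ does not involve $Z_i$.

Under $Q$, the density of $Z_i$ at $z_i$, given $\theta$ and all the other errors, is proportional to
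\[
q_i(z_i)\,e^{-\gamma d(z)}\Big/\int\exp\{\rho_\tau(z_i-a_i^T\theta)-\rho_\tau(z_i-a_i^T\theta')\}\,
\mu_k^{(i)}(d\theta').
\]
On $E_i$, the integral lies in $[e^{-\gamma},e^\gamma]$ for every $z_i$, the lower bound coming from
Jensen's inequality. Also, $d(z)$ varies by at most one with $z_i$. So on $E_i$ the conditional density
lies between $e^{-3\gamma}q_i$ and $e^{3\gamma}q_i$. Let $\mathcal F_i=\sigma(\theta,Z_1,\dots,Z_i)$
and $\zeta_i=Q(E_i^c\mid\mathcal F_{i-1})$. For any interval $J$ determined by $\theta$, averaging gives
\begin{equation}\label{cond}
\Big|Q(Z_i\in J\mid\mathcal F_{i-1})-\int_Jq_i\Big|\le C\gamma\int_Jq_i+\zeta_i .
\end{equation}
By Markov's inequality, $\sum_i\zeta_i\le1/n$ w.o.p.\ under $Q$.

On this event, (\ref{cond}) shows that the compensators of $H_s$ and $H_1$ are within
$C(\gamma+\delta^\eta)+\delta/(sn)\le Cs^3$ of $\sum_{i\le k}q_i(t_i)a_ia_i^T$. Since
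$\sum_j(a_j^T\hat a_i)^2=1$, the compensator of each $D_i$ is at most $4\bar q+o(1)$. All summands have
norm at most $\delta/s$. By (F5), the probability that this event occurs and one of these sums deviates
from its compensator by $s/2$ is at most $Cne^{-cs^3/\delta}$. This is negligible, because
$s^3\ge\gamma$. Finally, (\ref{Mbounds}) gives $\|M(\theta)-M(m_k)\|\le Cs^3$ w.o.p. Hence
$\theta\in\Omega_k$ w.o.p.\ under $Q$. These bounds use $\cG_{k-1}$ only through $K$ and
$P(\cG_{k-1})\ge1/2$, so (\ref{claim}) is proved.
\end{proof}

\begin{proof}[{\bf\underline{Proof of Lemma \ref{centre}}}]
At first, let $b$ be any admissible vector. Put $\bar m=Em$, $\bar m_i=a_i^T\bar m$ and
$\cG=\{C_P(\mu)\le K\}$. We have $\mu((\theta-b)^T\nabla U)=p$. Since $y\varphi'(y)\ge y^2-2r|y|$, we
also have $(\theta-b)^T\nabla U\ge|\theta-b|^2/2-Cn$. So for all data,
\begin{equation}\label{crude}
\mu(|\theta-b|^2)\le Cn .
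\end{equation}
In particular, $\bar m$ is continuous in $b$, by dominated convergence.

\emph{Fluctuations.} Let $u$ be a unit vector, $J$ a set of indices, and $g_i$ locally Lipschitz
functions of $t_i$. On $\cG$,
\begin{equation}\label{bessel}
\sum_{i\in J}\Cov_\mu(u^T\theta,g_i)^2\le K^2\Big\|\sum_{i\in J}a_ia_i^T\Big\|\max_{i\in J}\mu(g_i'^2).
\end{equation}
Indeed, if $\sum_Jx_i^2=1$, the Cauchy--Schwarz and Poincar\'e inequalities bound
$\Cov_\mu(u^T\theta,\sum_Jx_ig_i)^2$ by $K^2\mu(|\sum_Jx_ig_i'a_i|^2)$, which is at most the right side.

Replacing $Z_i$ by $Z_i'$ multiplies $\mu$ by $R_i=e^{\ell_i}/\mu(e^{\ell_i})$, where
$\ell_i(t_i)=\rho_\tau(Z_i-t_i)-\rho_\tau(Z_i'-t_i)$. It changes $u^Tm$ by $\Cov_\mu(u^T\theta,R_i)$.
Since $|R_i'|\le R_i$, on $\cG$ we have $\Var_\mu R_i\le K\delta^2\mu(R_i^2)$, and so
\begin{equation}\label{Ri}
\mu((R_i-1)^2)\le C\delta^2 .
\end{equation}
By (\ref{bessel}), the squared changes of $u^Tm$ sum to at most $C$ on $\cG$. Now (\ref{conc}),
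(\ref{crude}) and (\ref{gamma}) give
\begin{equation}\label{fluct}
\Var(u^Tm)\le C,\qquad\text{and w.o.p.}\quad\max_i|a_i^T(m-\bar m)|\le\gamma .
\end{equation}

\emph{An equation for $\bar m$.} We use a leave-one-out argument. Let $\mu^{(i)}=\mu_n^{(i)}$,
$\bar t=\mu^{(i)}(t_i)$ and $G(t)=\ind\{Z_i\le t\}-F_i(t)$. By independence, $E\mu^{(i)}(G(t_i))=0$.
With $w=d\mu/d\mu^{(i)}$,
\[
\mu(G(t_i))-\mu^{(i)}(G(t_i))=\mu^{(i)}\big((w-1)\{G(t_i)-G(\bar t)\}\big).
\]
Here $|\log w|\le y:=|t_i-\bar t|+\log\mu^{(i)}(e^{|t_i-\bar t|})$, and $y$ does not involve $Z_i$.
After integrating over $Z_i$, the absolute value of the right side is therefore at most
$2\bar q\,\mu^{(i)}((e^y-1)|t_i-\bar t|)$. This is at most $C|a_i|^2$ on the event
$\{\mu^{(i)}(e^{c_0|t_i-\bar t|/|a_i|})\le36\}$. That event does not involve $Z_i$, and it contains
$\cG$ by (\ref{tilt}). Hence $|E\mu(G(t_i))|\le C|a_i|^2+1/n$.

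Further, $E\mu(t_i)=\bar m_i$. By Lemma \ref{key}, (\ref{crude}) and (\ref{fluct}),
$E\mu((t_i-\bar m_i)^2)\le C|a_i|^2$. Take expectations in $\mu(\nabla U)=0$ and expand
$F_i+\varphi'(\cdot-b_i)$, whose derivative is $\eta$-H\"older, around $\bar m_i$. This gives
\begin{equation}\label{eqm}
\sum_ia_i\{F_i(\bar m_i)-\tau+\varphi'(\bar m_i-b_i)\}=\sum_ia_ie_i,\qquad
|e_i|\le C|a_i|^{1+\eta}+1/n .
\end{equation}
Note that $\max_i|e_i|\le C\delta^{1+\eta}$ and $\sum_ie_i^2\le Cph^\eta$.

Suppose that $b=x\bar m$ for some $x\in[0,1]$, and take the inner product of (\ref{eqm}) with $\bar m$.
The penalty terms are non-negative, and $t\{F_i(t)-\tau\}\ge c\min(t^2,|t|)$. As $e_i$ is small,
$|te_i|\le\frac c2\min(t^2,|t|)+Ce_i^2$. Therefore
\begin{equation}\label{huber}
\sum_i\min(\bar m_i^2,|\bar m_i|)\le C_1ph^\eta,
\end{equation}
with the same constant $C_1$ for all such admissible $b$.

\emph{Choice of $b$.} Under Assumption 3(a), take $b=0$. Then $m(-Z)=-m(Z)$, so $\bar m=0$.

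Under Assumption 3(b), let $b$ belong to $\mathcal D=\{x:\max_i|a_i^Tx|\le\delta\}$, whose points are
all admissible. With the $e_i$ belonging to this $b$, consider the map
\[
x\mapsto W^{-1}\sum_ia_i\big\{e_i-F_i(a_i^Tx)+\tau+q_i(0)a_i^Tx\big\}.
\]
On $\mathcal D$ the braces are $O(\delta^{1+\eta})$. As $\Lambda\delta^\eta\to0$, the map sends
$\mathcal D$ into itself, and it has a fixed point by Brouwer's theorem. The penalty terms vanish at
that point, so it solves (\ref{eqm}). By (\ref{Mbounds}), the left side of (\ref{eqm}) is the gradient
of a strictly convex function of $\bar m$. The fixed point is thus $\bar m$, and $\bar m\in\mathcal D$.
Brouwer's theorem, applied now to $b\mapsto\bar m$, gives $b\in\mathcal D$ with $\bar m=b$. The displayed
map gives the bound on $u^Tb$, and (\ref{huber}) gives $|b|^2\le C_1ph^\eta$.

Under Assumption 3(c), let $\mathcal D$ be the ball $|b|^2\le4C_1ph^\eta$. For $b\in\mathcal D$, at
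most $Cph^\eta/\gamma^2$ indices have $|b_i|>\gamma$. By subadditivity, their joint leverage is at most
$C\Gamma_n/\gamma^2\le C\gamma$. In particular $b$ is admissible. The map sending $b$ to the projection
of $\bar m$ on $\mathcal D$ has a fixed point, and there (\ref{huber}) applies. So at most $C_1ph^\eta$
indices have $|\bar m_i|>1$, and $|\bar m|^2\le C_1ph^\eta+C\Gamma_n|\bar m|^2$. Hence
$\bar m\in\mathcal D$, which means that $b=\bar m$.

In each case, the remaining assertions follow from (\ref{fluct}).
\end{proof}

\begin{proof}[{\bf\underline{Proof of Lemma \ref{linear}}}]
Work on the event of Lemma \ref{key}, intersected with $\{\max_i|a_i^T(m-b)|\le\gamma\}$. There
$M(m)=\sum_iq_i(a_i^Tm)a_ia_i^T$. Treating the indices with $|b_i|>\gamma$ separately, Lemma
\ref{centre} gives $\|M(m)-W\|\le C\gamma^\eta\le Cs$. Part (a) now follows from (\ref{scoreeq}).

For (b), let $d_i=\psi(Z_i')-\psi(Z_i)$ and $g_i=R_i-d_it_i$, with $R_i$ and $\ell_i$ as in the
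previous proof. Replacing $Z_i$ by $Z_i'$ changes $R(u)$ by
\[
\Cov_\mu(u^T\theta,g_i)+d_i\,a_i^T\{\Cov(\mu)-W^{-1}\}u .
\]
By (a), the squares of the second terms sum to at most $Cs^2$. For the first terms, let
\[
J=\{i:\ |b_i|>\gamma\ \text{ or }\ \min(|Z_i|,|Z_i'|)\le3\gamma\}.
\]
By Lemma \ref{centre} and (F5), $\|\sum_Ja_ia_i^T\|\le C\gamma$ w.o.p. Also $g_i'=R_i\ell_i'-d_i$
satisfies $\mu(g_i'^2)\le C$ for all $i$. If $i\notin J$, then $\ell_i'=d_i$ on $[-3\gamma,3\gamma]$
and $|a_i^Tm|\le2\gamma$. So by (\ref{Ri}) and (F3),
\[
\mu(g_i'^2)\le2\mu((R_i-1)^2)+8\mu(|t_i|>3\gamma)\le C\delta^2 .
\]
Apply (\ref{bessel}) to $J$ and to its complement. W.o.p., the squared changes of $R(u)$ sum to at most
$C(s^2+\gamma+\delta^2)\le Cs^2$. Since $ER(u)=0$, part (b) follows from (\ref{conc}) and (\ref{crude}).
\end{proof}

\begin{proof}[{\bf\underline{Proof of Lemma \ref{transfer}}}]
\emph{Removing the modifications.} Let $\nu$ be the posterior for the flat prior and the original
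data. It is proper and log-concave. Let $\cK_x=\{\theta:\max_i|t_i-b_i|\le xr/2\}$. On $\cK_2$ the
penalty vanishes. Under Assumption 3(a) or 3(b) we also have $\max_i|t_i|\le3r$ there, so that
modifying the errors changes the potential by a constant only. Thus $\nu$ and $\mu$ are proportional on
$\cK_2$.

By Lemmas \ref{key} and \ref{centre} and (F3), w.o.p.\ $\mu(\cK_1^c)\le\zeta$ for a negligible
$\zeta$. Let $y=\nu(\cK_1)>0$. Then $\nu(\cK_2)\le y/(1-\zeta)$, and (F4), applied around $b$, gives
\[
1-\frac y{1-\zeta}\le(1-y)^{3/2}\le(1-y)\Big(1-\frac y2\Big).
\]
Hence $1-y\le3\zeta$. By (F4) again, both measures give $\cK_x^c$ mass at most $(3\zeta)^{(x+1)/2}$
for $x\ge1$. Since $|\theta-b|\le xr\sqrt n$ on $\cK_x$,
\[
\int(1+|\theta-b|^2)\,d|\nu-\mu|\le Cn\zeta .
\]
So $\nu$ and $\mu$ differ negligibly in total variation, mean and covariance. Also $\Var_\nu f\le K+1$
for all $1$-Lipschitz $f$, and (F2) gives $C_P(\nu)\le C$.

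\emph{Inserting the prior.} Regard $\pi$ as a function of $\theta$. Let $\nu$ now be any probability
measure with $C_P(\nu)\le C$ and $|\nu(\theta)|\le\sqrt p/(2\eps)$. Let $\mathcal D$ be the ball
$|\theta|\le\sqrt p/\eps$, so that $\nu(\mathcal D^c)\le C\eps^2$ by Chebyshev's inequality. The function
\[
g(\theta)=\inf_{\theta'\in\mathcal D}\{\log\pi(\theta')+\eps|\theta-\theta'|\}
\]
is $\eps$-Lipschitz. We have $g\le\log\pi$ on $\mathcal D$, and Assumption 4 gives $\log\pi\le g+\eps$
everywhere. Therefore
\[
|\pi e^{-\nu(g)}-1|\le e^{|g-\nu(g)|+\eps}-1+\ind_{\mathcal D^c}.
\]
By (F3), $\pi/\nu(\pi)$ is within $C\eps$ of one in $L^2(\nu)$. Apply the Cauchy--Schwarz inequality to
indicators, to $u^T(\theta-\nu(\theta))$ and to its square. It shows that reweighting $\nu$ by $\pi$
moves it by at most $C\eps$ in total variation, in the Euclidean norm of the mean and in the operator
norm of the covariance.

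By Lemma \ref{centre}, $|m|=O_P(\sqrt p)$. So with probability tending to one, the last paragraph applies
to the flat-prior posterior, whose reweighting is $\Pi_n$. With Lemma \ref{linear}(a), this gives the
first three bounds. It then applies to $N(\tilde m,\tau(1-\tau)\tilde C^2)$, whose reweighting is
$\Pi_n^{prop}$, and gives the fourth.
\end{proof}

{\small
\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Belloni, A. and Chernozhukov, V. (2009). On the computational complexity of MCMC-based
estimators in large samples. \emph{Ann. Statist.} 37, 2011--2055.
\item Bobkov, S. and Ledoux, M. (1997). Poincar\'e's inequalities and Talagrand's concentration
phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields} 107, 383--400.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford
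University Press.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in
high dimensions. \emph{Ann. Probab.} 45, 2309--2352.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem
and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50, 2562--2586.
\item Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation.
\emph{J. Econometrics} 115, 293--346.
\item Cordero-Erausquelin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian
measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214, 410--427.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization
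scheme. \emph{Geom. Funct. Anal.} 23, 532--569.
\item Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1061--1083.
\item Gu\'edon, O. (1999). Kahane--Khinchine type inequalities for negative exponent.
\emph{Mathematika} 46, 165--173.
\item He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with
large-scale inference. \emph{J. Econometrics} 232, 367--388.
\item Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo.
\emph{Ann. Statist.} 1, 799--821.
\item Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets.
\emph{Ars Inveniendi Analytica}, Paper 4.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression
M-estimates: fixed design results. \emph{Probab. Theory Related Fields} 172, 983--1079.
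\item Li, Y. and He, X. (2024). Pseudo-Bayesian approach for quantile regression inference: adaptation
to sparsity. \emph{Statist. Sinica} 34, 793--815. Growth condition quoted from arXiv:2111.00642.
\item Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume
algorithm. \emph{Random Structures Algorithms} 4, 359--412.
\item Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications
to the bootstrap. \emph{Ann. Statist.} 17, 382--400.
\item Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration.
\emph{Invent. Math.} 177, 1--43.
\item M\"uller, U. K. (2013). Risk of Bayesian inference in misspecified models, and the sandwich
covariance matrix. \emph{Econometrica} 81, 1805--1849.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators.
\emph{Econometric Theory} 7, 186--199.
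\item S\'aenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in
high-dimensional GLMs via leave-one-out. arXiv:2601.00091.
\item Sriram, K. (2015). A sandwich likelihood correction for Bayesian quantile regression based on the
misspecified asymmetric Laplace density. arXiv:1502.06481.
\item Tang, R. and Yang, Y. (2022). On the computational complexity of Metropolis-adjusted Langevin
algorithms for Bayesian posterior sampling. arXiv:2206.06491.
\item Tropp, J. A. (2011). Freedman's inequality for matrix martingales. \emph{Electron. Commun.
Probab.} 16, 262--270.
\item Yang, Y., Wang, H. J. and He, X. (2016). Posterior inference in Bayesian quantile regression with
asymmetric Laplace likelihood. \emph{Int. Stat. Rev.} 84, 327--344.
\item Yu, K. and Moyeed, R. A. (2001). Bayesian quantile regression. \emph{Statist. Probab. Lett.} 54,
437--447.
\end{list}
}

\end{document}
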